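# THE OPTIMAL TRADE-OFF BETWEEN REGRET AND INCENTIVE COST IN BANDITS WITH DELAYED FEEDBACK AND SELF-REINFORCING USER PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the bandit model of Zhou, Liu, Dong and Sun (2022). A platform steers users by payments, feedback arrives late, and an arm with $s$ visible positive feedbacks attracts users with weight $\Theta(s^\alpha)$, where $\alpha>1$. The known bound on the incentive cost has order $\Delta^{-2}\ln T$ for smallest gap $\Delta$ and horizon $T$. For a fixed number of arms with means bounded away from zero, we determine the optimal dependence of regret and incentive cost on $\Delta$. In particular, both can be made $O(\Delta^{-1-1/\alpha}\ln T)$, with additive penalties for unknown arm-dependent delays, and this exponent is best possible. We also show that the minimax regret with a budget of $Q$ paid rounds is
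$$\Theta\Big(T/Q+\sqrt T\,(T/Q)^{1/(2\alpha)}\Big),\qquad 1\le Q\le T.$$
Hence the minimax sum of regret and incentive cost is $\Theta(T^{(\alpha+1)/(2\alpha+1)})$.

## 1 INTRODUCTION

A recommender platform learns about a product only when customers choose it. Customers favor products that already have good reviews, and reviews take time to appear. Zhou et al. (2022) combined these effects in a multi-armed bandit (MAB) model in which the platform may offer a coupon in each round.

Their UCB-FDF policy has logarithmic regret and incentive cost on each fixed instance. However, it pays in every round until the best arm has been identified. When the arms are close, this can take the whole horizon. This raises three questions:

(1) Must the platform pay for a constant fraction of its exploratory samples?

(2) If it pays less, how much additional regret must it accept?

(3) What can it guarantee with a fixed budget when the gaps and the delay distributions are unknown?

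We answer these questions with a policy called Leapfrog and a matching lower bound. Arms that are nearly tied in popularity are all sampled without payment, and maintaining a tie is cheap. On the other hand, ties break slowly, so an eliminated arm continues to attract users. The platform must therefore decide how large a lead to buy over that arm. Our contributions are as follows.

- **Gap-dependent bounds.** Under the conditions of Zhou et al. (2022) on incentives, preferences and delays, we obtain a family of guarantees indexed by $\kappa\in[0,1]$ (Theorem 2). Table 1 lists three of them.
- **A matching lower bound.** Every pair of gap exponents in this family is optimal, even for a platform that knows everything except the means (Theorem 3).
- **The minimax trade-off.** We determine the minimax regret for every budget, up to constant factors (Theorem 4). For $\alpha=2$, the best worst-case sum of regret and incentive cost has order $T^{3/5}$.

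| Policy | Regret | Incentive cost |
|---|---|---|
| UCB-FDF (Zhou et al., 2022, Theorems 3 and 5) | $(\Delta^{-1}+\Delta^*\Delta^{-2})\ln T$ | $\Delta^{-2}\ln T$ |
| Leapfrog, $\kappa=0$ | $\Delta^{-1}\ln T$ | $\Delta^{-2}\ln T$ |
| Leapfrog, $\kappa=1-1/\alpha$ | $\Delta^{-1-1/\alpha}\ln T$ | $\Delta^{-1-1/\alpha}\ln T$ |
| Leapfrog, $\kappa=1$ | $\Delta^{-\alpha/(\alpha-1)}\ln T$ | $\Delta^{-1}\ln T$ |

Table 1: Orders of the bounds for a fixed number of arms, without delay terms. Here $\Delta$ and $\Delta^*$ are the smallest and largest gaps.

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 presents the policy and the results. All proofs are in the appendix.

## 2 RELATED WORK

**1) Bandits with Delayed Feedback:** Joulani et al. (2013) showed that delays have an additive effect on stochastic bandits. We use their observation that rewards remain i.i.d. when listed in order of arrival. Manegueu et al. (2020) and Lancewicki et al. (2021) treat more general delays. In these works, delays affect only the learner's information. Here they also affect the users' choices.

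**2) Bandits with Random Preferences:** Shah et al. (2018) introduced self-reinforcing preferences into bandits. The idea of equalizing accumulated rewards while eliminating arms is theirs, although their learner selects arms at no cost. The closest works are Zhou et al. (2021), who added incentives, and Zhou et al. (2022), who added delays. To our knowledge, the latter gives the best published bounds for this model.

Our potential function comes from the theory of nonlinear urns. It is essentially the mean explosion time in Rubin's exponential embedding (Davis, 1990). Mitzenmacher et al. (2004) and Oliveira (2009) analyzed its fluctuations for urns without control or delay.

**3) Incentivized Bandits:** Frazier et al. (2014) and Wang & Huang (2018) study payments to myopic users. In prediction problems where each observation must be bought, $Q$ observations give regret of order $T/\sqrt Q$ (Cesa-Bianchi et al., 2005), and the total cost has order $T^{2/3}$ (Seldin et al., 2014). Our rates are polynomially smaller. Our filtering step is successive elimination (Even-Dar et al., 2006), with a confidence radius in the style of Audibert & Bubeck (2009).

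## 3 SYSTEM MODEL

There are $K\ge2$ Bernoulli arms, indexed by $\mathcal A$, and $T\ge2$ rounds. The means $\mu_a$ lie in $[\mu_0,1]$ for a fixed $\mu_0\in(0,1/2]$. The best arm $a^*$ is unique and has mean $\mu^*$. Let $\Delta_a=\mu^*-\mu_a$ and $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$. In round $t$, a user pulls arm $I_t$ and generates reward $X_t$.

### 3.1 Delayed Feedback Modeling

The reward $X_t$ becomes visible at the end of round $t+\tau_t$. Given $I_t=a$, the delay $\tau_t$ is an independent draw from an unknown law $\mathcal T_a$ on $\{0,1,\dots,\infty\}$. Put
$$d=1+\max_a\mathbb E_{\tau\sim\mathcal T_a}[\min(\tau,T)].$$
If all mean delays are at most $\bar\tau$, then $d\le1+\bar\tau$.

At the end of round $t$, arm $a$ has $T_a(t)$ pulls, of which $T'_a(t)$ have visible feedback. It has generated $G_a(t)$ unit rewards, of which $S_a(t)$ are visible. Let $\hat\mu_a(t)=S_a(t)/T'_a(t)$, with $0/0=0$.

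### 3.2 User Preferences and Incentive Impact Modeling

Arm $a$ has weight $F_a(t)=f(S_a(t-1)+\theta_a)$, where $\theta_a>0$. The function $f$ is positive and nondecreasing, and $f(x)=\Theta(x^\alpha)$ with $\alpha>1$.

In each round the agent may spend $b$ on one arm $J_t$, which we then call *paid*. Set $q_t=g(b,t)/(1+g(b,t))$ in a paid round and $q_t=0$ otherwise. The user pulls arm $a$ with probability
$$\hat p_a(t)=(1-q_t)\frac{F_a(t)}{\sum_iF_i(t)}+q_t1\{J_t=a\}.\tag{1}$$
As in Zhou et al. (2022), the incentive impact satisfies $g(b,t)\ge g>1$.

### 3.3 Regret Modeling

The incentive cost $B_T$ is $b$ times the number of paid rounds. The regret is $R_T=\mu^*T-\sum_aS_a(T)$. Each arm has at most $d$ outstanding rewards in expectation, so
$$0\le\mathbb E[R_T]-\sum_a\Delta_a\mathbb E[T_a(T)]\le Kd.\tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K,f,\theta,g,\mu_0$. In Theorems 3 and 4 they may also depend on $\bar\tau$. They never depend on $T$, the gaps, or the policy parameters.

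## 4 BANDIT POLICY DESIGN AND PERFORMANCE ANALYSIS

For a parameter $N\ge1$, define
$$\lambda(s)=1+\max\{0,\ln(N/s)\},\qquad\delta(s)=\sqrt{\lambda(s)/s},\qquad\delta(0)=\infty.$$

**Algorithm 1** The Leapfrog Policy.

**Require:** $N\ge1$, $\rho\in(0,1]$, $\kappa\in[0,1]$, and optionally a budget $Q$.

1. **Initialization:** Let the active set be $\mathcal U=\mathcal A$, and let $t_1=0$.
2. **Filtering:** After every round, remove from $\mathcal U$ each arm $a$ with $\hat\mu_a+\delta(T'_a)<\max_{i\in\mathcal A}(\hat\mu_i-\delta(T'_i))$.
3. **Stage $j=1,2,\dots$, starting at time $t_j$:**
   - *Margins.* Using the data at time $t_j$, set $\hat\Delta_i=(\max_{a\in\mathcal U}\hat\mu_a-\hat\mu_i)^+$ and $w_i=\rho\hat\Delta_i^\kappa S_i(t_j)$ for all $i\in\mathcal A$. Here $0^0=1$.
   - *Paid phase.* Give each active arm $a$ one turn. In its turn, pay $a$ as long as it is active and $S_a(t)<S_i(t)+w_i$ for some $i\ne a$.
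   - *Free phase.* If the last turn ends at time $t'$, pay nothing until $t_{j+1}=2t'+1$.
4. Stop paying permanently if $\mathcal U$ is empty or $Q$ rounds have been paid.

The policy does not use $f$, $\theta$, $g$, $\mu_0$ or the delay laws.

Say that arm $i$ *triggers* a payment in round $t+1$ if some $a\ne i$ is paid in that round and $S_a(t)<S_i(t)+w_i$. Let $\omega_j$ be the largest margin of an arm that triggers a payment in stage $j$, or $0$ if there is none. Put $\varepsilon(t)=\delta(t)+d/t$.

For the analysis, we replace each delay by $\min(\tau,T)$ and continue the process after round $T$ with impact $g$. This does not change the first $T$ rounds.

**Lemma 1.** (Leapfrog) *There are constants $\varepsilon_0,c_1,C_2,C_3$ with the following property. Run Algorithm 1 without a budget, and let $n_0$ be the least integer with $\varepsilon(n_0)\le\varepsilon_0$. Given $n\ge1$, call stage $j$ regular if $C_3n_0\le t_j\le n/C_2$. On an event $\mathcal G(n)$ of probability at least $1-Cn/N$:*

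*(i) Arm $a^*$ is active through time $n$. Also, $t_{j+1}\le C_2\max(t_j,n_0)$ whenever the right side is at most $n$.*

*(ii) A regular stage $j$ has at most $C(\omega_{j-1}+\omega_j+t_j\varepsilon(t_j))$ paid rounds. Its margins satisfy $w_i\le C\rho(\Delta_i^\kappa+\delta(t_j)^\kappa)t_j$.*

*(iii) Let $i\ne a^*$, and let stage $j$ be regular with $\delta(t_j)\le c_1\Delta_i$ and $d/t_j\le c_1(\rho\Delta_i^\kappa+\Delta_i)$. Then $i$ is inactive at time $t_j$, and*
$$T_i(v)\le Ct_j(\rho\Delta_i^\kappa)^{-1/(\alpha-1)}\quad\text{for all }v.$$
*If $\rho=1$, arm $i$ triggers no payment in a regular stage that starts after $Ct_j$.*

**Remark 1.** Informally, identifying the best arm takes about $n=\Delta^{-2}$ rounds. Keeping the arms level for that long costs about $\sqrt n$ payments. Buying a relative lead $\psi$ costs another $\psi n$, after which the inferior arm receives about $n\psi^{-1/(\alpha-1)}$ pulls. The theorems below show that no policy can improve on this balance.

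### 4.1 Gap-Dependent Regret and Incentive Cost

**Theorem 2.** (Gap-Dependent Upper Bound) *For any delay laws and any $\kappa\in[0,1]$, Algorithm 1 with $N=T^2$, $\rho=1$ and no budget satisfies*
$$\mathbb E[R_T]\le C\sum_{a\ne a^*}\left[\frac{\ln T}{\Delta_a^{1+\kappa/(\alpha-1)}}+d\max\big\{1,\Delta_a^{1-\kappa\alpha/(\alpha-1)}\big\}\right],$$
$$\mathbb E[B_T]\le Cb\left[\sum_{a\ne a^*}\frac{\ln T}{\Delta_a^{2-\kappa}}+d\Big(1+\kappa\ln\frac1{\Delta_{\min}}\Big)\right].$$

For $\kappa\le1-1/\alpha$, delay adds only $O(d)$ to the regret. The choice $\kappa=0$ keeps the order of the payment bound of Zhou et al. (2022) and removes the term $\Delta^*\sum_a\Delta_a^{-2}\ln T$ from their regret bound. The choice $\kappa=1-1/\alpha$ lowers the gap exponent of $\mathbb E[R_T+B_T]$ from $2$ to $1+1/\alpha$.

For $\Delta\le1/4$, let $\mu^{(a)}$ be the instance in which arm $a$ has mean $1/2+\Delta$ and all other arms have mean $1/2$.

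**Theorem 3.** (Lower Bound) *Fix delay laws with means at most $\bar\tau$. There is a constant $c_0>0$ with the following property. Let $T^{-1/2}\le\Delta\le c_0$ and $0<R\le c_0\Delta T$. If a policy has $\mathbb E[R_T]\le R$ on all of $\mu^{(1)},\dots,\mu^{(K)}$, then on one of them*
$$\mathbb E[B_T]\ge cb\left(\frac1\Delta+\frac1{\Delta^{\alpha+1}R^{\alpha-1}}\right).$$
*The policy may know $\Delta$, $f$, $\theta$, the incentive impacts and the delay laws.*

Substituting $R=C\Delta^{-1-\kappa/(\alpha-1)}\ln T$ gives $\mathbb E[B_T]\ge cb\,\Delta^{\kappa-2}(\ln T)^{1-\alpha}$ in the stated range. Thus Theorem 2 is optimal up to powers of $\ln T$ for every $\kappa$. The term $1/\Delta$ shows that the family cannot be continued past $\kappa=1$.

### 4.2 Minimax Regret under an Incentive Budget

Let $R^*(T,Q)$ be the infimum of the worst-case expected regret over policies with $\mathbb E[B_T]\le bQ$ on every instance. The instances range over all mean vectors allowed in Section 3.

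**Theorem 4.** (Minimax Trade-off) *Fix delay laws with means at most $\bar\tau$. For all integers $1\le Q\le T$,*
$$c\left[\frac TQ+\sqrt T\Big(\frac TQ\Big)^{\frac1{2\alpha}}\right]\le R^*(T,Q)\le C\left[\frac TQ+\sqrt T\Big(\frac TQ\Big)^{\frac1{2\alpha}}\right].$$
*The upper bound is attained by Algorithm 1 with budget $Q$ and*
$$\kappa=0,\qquad N=\min\{Q^2,(QT^{\alpha-1})^{1/\alpha}\},\qquad\rho=Q/N.$$
*Consequently, for fixed $b$, the minimax value of $\mathbb E[R_T+B_T]$ is $\Theta(T^{(\alpha+1)/(2\alpha+1)})$.*

The policy never exceeds its budget, while the lower bound allows the budget to be met only in expectation. In particular, worst-case regret $O(\sqrt T)$ requires linear incentive cost.

**Remark 2.** The constants of Zhou et al. (2022) are explicit. Ours are not, and those produced by the proof grow at least exponentially in $K$. Our optimality claims concern $\Delta$, $T$ and $Q$. We do not claim that the logarithms or the delay terms in Theorem 2 are optimal.

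## 5 CONCLUSION

Self-reinforcing preferences let a platform obtain most exploratory samples without paying for them. The platform still has to pay to keep the candidates level and to separate them afterwards. Leapfrog balances these two costs, and its minimax regret is optimal up to constants for every budget. The optimal dependence on the number of arms remains open.

## A A COMPARISON LEMMA FOR ARBITRARY POLICIES

Let $\Phi(s)=\int_s^\infty dz/f(z)$ and $\Phi_k(s)=\Phi(\max(s,k))$. For $1\le s\le s'$,
$$cs^{1-\alpha}\le\Phi(s)\le Cs^{1-\alpha},\qquad c\,\frac{s'-s}{(s')^{\alpha}}\le\Phi(s)-\Phi(s')\le C\,\frac{s'-s}{s^{\alpha}}.\tag{3}$$

Let $\mathcal F_t$ contain everything generated in the first $t$ rounds, visible or not, together with the agent's decision for round $t+1$. The variable $Y_a(s)=X_s1\{I_s=a\}$ has conditional mean $\mu_a\hat p_a(s)$. For a fixed integer $k$ and times $u\le v$, define
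$$\beta_a(s)=\frac{1\{G_a(s-1)\ge k,\ S_a(s-1)\ge G_a(s-1)/2\}}{\mu_aF_a(s)},$$
$$Z_a(u,v)=\sum_{u<s\le v}\beta_a(s)\big(Y_a(s)-\mu_a\hat p_a(s)\big),\qquad H_a(u,v)=\frac{\Phi_k(S_a(u))-\Phi_k(S_a(v))}{\mu_a}.$$
Let $Q_a(u,v)$ count the rounds in $(u,v]$ in which $a$ is paid.

**Lemma 5.** *There is a constant $C_0$ such that, for any policy, any $x\ge1$ and any integer $k\ge C_0(x+d)$, the following hold for all arms and times on an event $\mathcal E(k,x)$ of probability at least $1-Ce^{-x}$.*

*(a) Each of $S_a(t)$, $\mu_aT_a(t)$ and $\mu_a\sum_{s\le t}\hat p_a(s)$ differs from $G_a(t)$ by at most $C(\sqrt{x/k}+d/k)\max(G_a(t),k)$. Also, $T_a(t)\le C\max(S_a(t),k)$.*

*(b) If $S_a(u)\ge k$, then for every arm $i$ and every $v\ge u$,*
$$H_i(u,v)-H_a(u,v)\le Z_i(u,v)-Z_a(u,v)+Ck^{-\alpha}\big(Q_i(u,v)+d+x+k^{1/4}\big).$$

*(c) $|Z_a(u,v)|\le C\sqrt x\,k^{1/2-\alpha}$.*

*In addition, $\mathbb E\sup_{u\le v}|Z_a(u,v)|^4\le Ck^{2-4\alpha}$.*

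**Proof.** *Martingale bounds.* Let $Y_s\in\{0,1\}$ have conditional means $\pi_s$, and let $z_s\in[0,1/2]$ be predictable. For $|z|\le1/2$ we have $e^{(z-z^2)Y_s}\le1+zY_s$. Hence $\exp(\pm\sum z_s(Y_s-\pi_s)-\sum z_s^2Y_s)$ is a supermartingale for either sign. By Ville's inequality, with probability at least $1-2e^{-x}$,
$$\Big|\sum_{s\le t}z_s(Y_s-\pi_s)\Big|\le x+\sum_{s\le t}z_s^2Y_s\quad\text{for all }t.\tag{4}$$
Taking $Y_s=Y_a(s)$ and $z_s=\sqrt{x/k}$ proves (a) for $\mu_a\sum\hat p_a(s)$. Adding $I_s$ to the conditioning proves it for $\mu_aT_a(t)$.

We have $\beta_a(s)\le CG_a(s-1)^{-\alpha}1\{G_a(s-1)\ge k\}$, and each success raises $G_a$ by one. Therefore $\sum_s\beta_a(s)^2Y_a(s)\le Ck^{1-2\alpha}$ always. Taking $z_s=c\sqrt x\,k^{\alpha-1/2}\beta_a(s)$ in (4) proves (c). Taking $z_s=ck^{\alpha-1/2}\beta_a(s)$ gives
$$\mathbb P\big(\sup|Z_a|>Cyk^{1/2-\alpha}\big)\le2e^{-y}\qquad(y\ge1),$$
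which proves the moment bound.

*Outstanding rewards.* Let $\tau^{(h)}$ be the delay of the $h$-th success of arm $a$. These delays can be drawn in advance as an i.i.d. sequence. At most one success occurs per round. So whenever $G_a(t)=l$,
$$G_a(t)-S_a(t)\le\sum_{h\le l}1\{\tau^{(h)}>l-h\}.$$
The right side is a sum of independent indicators with mean at most $d$, so its exponential moment is at most $e^{2d}$. It exceeds $2d+x+l^{1/4}$ with probability at most $e^{-x-l^{1/4}}$. Summing over $l$ shows that, with probability at least $1-Ce^{-x}$,
$$0\le G_a(t)-S_a(t)\le2d+x+G_a(t)^{1/4}\quad\text{for all }a,t.\tag{5}$$
For large $C_0$, this gives $S_a\ge G_a/2$ whenever $G_a\ge k$. The rest of (a) follows.

*Comparison.* Consider a success in round $s$ that takes $G_a$ from $l$ to $l+1$, where $l\in[h,2h)$ and $h\in\{k,2k,4k,\dots\}$. Put $e_h=\lceil2d+x+(2h)^{1/4}+\theta_a\rceil$, which is at most $h/2$ for large $C_0$. By (5), both $1/F_a(s)$ and $\Phi(l)-\Phi(l+1)$ lie in
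$$[\,1/f(l+e_h),\ 1/f(l-e_h)\,].$$
Summed over $l\in[h,2h)$, the lengths of these intervals telescope to at most $2e_h/f(h-e_h)\le Ce_hh^{-\alpha}$. The sum over $h$ is $O(\xi)$, where $\xi=(d+x+k^{1/4})k^{-\alpha}$. By (3) and (5), replacing $\Phi_k(G_a)$ by $\Phi_k(S_a)$ also costs $O(\xi)$.

Hence, if $G_a(u)\ge k$, then (1) gives
$$H_a(u,v)=\sum_{u<s\le v}\beta_a(s)Y_a(s)+O(\xi)=\sum_{u<s\le v}\frac{1-q_s}{\sum_{a'}F_{a'}(s)}+\sum_{u<s\le v}\frac{q_s1\{J_s=a\}}{F_a(s)}+Z_a(u,v)+O(\xi).$$
In the last expression, the first sum has nonnegative terms and is the same for all arms. The second lies in $[0,Ck^{-\alpha}Q_a(u,v)]$.

Apply this identity to $a$ on $(u,v]$. Apply it to $i$ from the first time in $[u,v]$ at which $G_i\ge k$. Up to that time, $H_i$ and $Z_i$ vanish; if there is no such time, they vanish throughout. Subtracting proves (b). ∎

## B PROOF OF LEMMA 1

The functions $\delta(s)$ and $\varepsilon(s)$ decrease, while $s\delta(s)$ and $s\varepsilon(s)$ are nondecreasing. Changing $s$ by a constant factor therefore changes $\delta$ and $\varepsilon$ by at most a constant factor. Put $q=g/(1+g)>1/2$.

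**The good event.** A reward affects nothing before it becomes visible, so it can be drawn at that moment. The rewards of each arm, in order of arrival, are thus i.i.d. By Hoeffding's maximal inequality, except with probability $2e^{-\lambda(k)}$, the mean of the first $s$ of them is within $\delta(s)$ of $\mu_a$ for every $s\in[k,2k)$.

Let $\mathcal G(n)$ be the intersection of these events, over all arms and all powers of two $k\le n$, with the events $\mathcal E(k,\lambda(k))$ for powers of two $k\in[n_0,n]$. Lemma 5 applies to these $k$ if $\varepsilon_0$ is small. Since $e^{-\lambda(k)}\le k/N$, the failure probability is at most $Cn/N$.

Work on $\mathcal G(n)$. Arm $a^*$ stays active through time $n$. If $a$ is active at a time $t\le n$, then for every $i$,
$$\mu_i-\mu_a\le2\delta(S_a(t))+2\delta(S_i(t)).\tag{6}$$
For $u\le v$ and $2n_0\le v\le n$, Lemma 5(a) with $k\in(v/2,v]$ gives, for small $\varepsilon_0$,
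$$S_a(v)-S_a(u)=\mu_a\sum_{u<s\le v}\hat p_a(s)+O(v\varepsilon(v)),\qquad\sum_aS_a(v)\ge\frac{\mu_0v}2.\tag{7}$$
Finally, let $k\in[n_0,n]$ be a power of two. Suppose that $S_a(u)\ge k$ and that $i$ is not paid in $(u,v]$. Lemma 5(b) and (c) give
$$\Phi_k(S_i(u))-\Phi_k(S_i(v))\le\frac{\mu_i}{\mu_a}\big[\Phi(S_a(u))-\Phi(S_a(v))\big]+C\varepsilon(k)k^{1-\alpha}.\tag{8}$$
Here $v$ may be arbitrarily large.

**Proof of (i).** Suppose that a turn of $a$ begins at time $u$ and has not ended at time $v=C_1\max(u,n_0)\le n$, where $C_1$ is a large integer. All margins are at most $u$, so $S_a(v)<S_i(v)+u$ for some $i\ne a$. By (7),
$$S_a(v)\ge q\mu_a(v-u)-Cv\varepsilon(v),\qquad S_i(v)\le u+(1-q)\mu_iv+Cv\varepsilon(v).$$
For large $C_1$ and small $\varepsilon_0$, both $S_a(v)$ and $S_i(v)$ are at least $\mu_0v/4$. Then (6) gives $\mu_i-\mu_a\le C\varepsilon(v)$. Combining these inequalities,
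$$(2q-1)\mu_0\le3/C_1+C\varepsilon_0.$$
Fix $C_1$ and $\varepsilon_0$ so that this is false. A stage has at most $K$ turns, so (i) holds with $C_2=3C_1^K$.

**Regular stages.** Let stage $j$ be regular and write $t=t_j$. Let $k$ be the largest power of two with $k\le\mu_0t/(4KC_2)$. Choose $C_3>C_2$ large enough that $k\ge n_0$. By (i), stages $j-1$ and $j$ lie within $[t/C_2,C_2t]$.

An arm $a$ that is active at time $t$ ended its turn in stage $j-1$ with the largest visible count. By (7), that count was at least $2k$. This also applies to $a^*$, so (6) gives
$$S_a(t)\ge2k\ge ct,\qquad\Delta_a\le C\delta(t)\quad\text{for every }a\text{ active at time }t.\tag{9}$$
It follows that, for every arm $i$,
$$|\hat\Delta_i-\Delta_i|\le\delta(k)+\delta(S_i(t))\le C\delta(S_i(t)).\tag{10}$$

**Proof of (ii).** The function $s\delta(s)^\kappa$ is nondecreasing, and $w_i=0$ if $S_i(t)=0$. So (10) gives the bound on the margins.

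Put $\omega=\omega_{j-1}+\omega_j$ and $\nu=t\varepsilon(t)\ge1$. Fix an arm $a$ that is paid in stage $j$, and define its lag $\ell(s)=\max_iS_i(s)-S_a(s)$. The lag is zero at the end of its turn in stage $j-1$. Split the period from then until the start $u'$ of its turn in stage $j$ into at most $2K$ pieces. Each piece is another arm's turn or a free phase.

Consider a piece $(u,v]$ and an arm $i$ that is not paid in it. By (9), $\mu_i/\mu_a\le1+C\delta(t)$. Thus (8) and (3) give
$$\Phi(S_a(v))-\Phi_k(S_i(v))\le\Phi(S_a(u))-\Phi_k(S_i(u))+C\nu t^{-\alpha}\le C(\ell(u)+\nu)t^{-\alpha}.$$
All counts are at most $C_2t$, so (3) yields $S_i(v)-S_a(v)\le C(\ell(u)+\nu)$.

If $i$ is the arm paid in the piece, then $S_i(v-1)<\max_{i'\ne i}S_{i'}(v)+\omega$. Also, $S_i(v)-S_i(v-1)\le C\nu$ by (7). Hence $\ell(v)\le C(\ell(u)+\omega+\nu)$. Iterating over the pieces gives $\ell(u')\le C(\omega+\nu)$.

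Now suppose that the turn of $a$ has not ended at time $v\ge u'$. We have $q\mu_a-(1-q)\mu_i\ge(2q-1)\mu_0-\Delta_a$. By (7) and (9), every $i\ne a$ therefore satisfies
$$S_a(v)-S_i(v)\ge-\ell(u')+(2q-1)\mu_0(v-u')-C\nu.$$
The left side is less than $\omega$ for some $i$. So the turn has at most $C(\omega+\nu)$ rounds. Summing over $a$ proves (ii).

**Proof of (iii).** Put $\psi=\rho\Delta_i^\kappa\le1$. For small $c_1$, (9) shows that every arm active at time $t$ has gap at most $\Delta_i/2$. Hence $i$ is inactive and is never paid again.

Let $a$ be any arm that is still active at the end of stage $j$; $a^*$ is one such arm. We claim that at some time $u$ in the stage,
$$\Phi_k(S_i(u))-\Phi(S_a(u))\ge c\psi t^{1-\alpha}.\tag{11}$$
If $S_i(t)\le k$, take $u=t$ and use $S_a(t)\ge2k$. Otherwise (10) gives $\hat\Delta_i\ge\Delta_i/2$, so $w_i\ge\psi k/2$. In that case take $u$ to be the end of the turn of $a$. In both cases, (3) gives (11).

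We have $\mu_i/\mu_a\le1-\Delta_i/2$ and $\Phi(S_a(u))\ge ct^{1-\alpha}$. By (8) and (11), for every $v\ge u$,
$$\Phi_k(S_i(v))\ge\big(c\psi+c\Delta_i-C\varepsilon(t)\big)t^{1-\alpha}\ge c\psi t^{1-\alpha}.$$
The last step uses $\varepsilon(t)\le2c_1(\psi+\Delta_i)$ with $c_1$ small. Now (3) and Lemma 5(a) give $T_i(v)\le Ct\psi^{-1/(\alpha-1)}$. Beyond stage $j$, this argument uses nothing about the policy except that $i$ is not paid.

Suppose that $\rho=1$, so that $\psi\ge\Delta_i$. Using $\mu_i/\mu_a\le1$ in (8), we get
$$\Phi_k(S_i(v))-\Phi(S_a(v))\ge(c\psi-C\varepsilon(t))t^{1-\alpha}\ge c\psi t^{1-\alpha}\qquad(v\ge u).\tag{12}$$
Suppose that $i$ triggers a payment for $a$ in round $v+1$ of a later regular stage, which starts at $t'$. The margin in that stage satisfies $w_i\le S_i(v)$, and $w_i\le C\psi t'$ by (ii). Since $S_a(v)<S_i(v)+w_i$, (9) gives $S_i(v)\ge S_a(v)/2\ge ct'$. By (3), the left side of (12) is then at most $C\psi(t')^{1-\alpha}$. This forces $t'\le Ct$. ∎

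## C PROOF OF THEOREM 2

Put $L=\ln T$. Since $N=T^2$, we have $\delta(s)\le2\sqrt{L/s}$ for $s\ge1$, and $n_0\le C(L+d)$. If $T<C_3n_0$, both bounds are trivial. Otherwise work on $\mathcal G(C_2T)$. Its complement has probability at most $C/T$, and so contributes $O(1)$ expected pulls and paid rounds.

For $i\ne a^*$, let
$$m_i=L\Delta_i^{-2}+d\Delta_i^{-\kappa}.$$
Consider the first stage that starts at or after $Am_i$, where $A$ is a large constant. By Lemma 1(i), its start satisfies $\min(t_j,T)\le Cm_i$. If $t_j\le T$, the stage meets the conditions of Lemma 1(iii). In either case,
$$T_i(T)\le Cm_i\Delta_i^{-\kappa/(\alpha-1)},$$
and arm $i$ is inactive and triggers no payment in any stage that starts in $(Cm_i,T]$. The regret bound follows from (2).

We now count payments. At most $Cn_0$ rounds occur up to the end of the first regular stage, or in total if there is no regular stage. Consider a later regular stage, starting at $t$. If $t>C\max_im_i$, only $a^*$ is active and no payment is triggered. Otherwise, since $\delta(t)\le1$, Lemma 1(ii) bounds the number of paid rounds by
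$$Cd+C\sum_{i\ne a^*:\ t\le Cm_i}\big(\Delta_i^\kappa t+L^{\kappa/2}t^{1-\kappa/2}\big).$$
Stage starts at least double, and $\sqrt{L/m_i}\le\Delta_i$. Summed over stages, the terms for arm $i$ therefore total at most
$$C\Delta_i^\kappa m_i=C(L\Delta_i^{\kappa-2}+d).$$
The term $Cd$ is absorbed into the sum when $t\ge d\Delta_{\min}^{-\kappa}$. Regular stages have $t\ge d$, so at most $1+\kappa\log_2(1/\Delta_{\min})$ of them start earlier than that. This gives the payment bound. ∎

## D PROOF OF THEOREM 3

We will choose a small constant $\eta$, and then choose $c_0$ small in terms of $\eta$. Until the last display, $c$ and $C$ do not depend on $\eta$. Put
$$n=\lceil\eta^2/\Delta^2\rceil,\qquad k=\lceil n/(8K)\rceil,\qquad\sigma=k^{1/2-\alpha},\qquad M=\frac R{\eta\Delta}.$$
Taking $c_0$ small makes $k$ as large as needed and $M/T$ as small as needed. Also, $n\le2\eta^2/\Delta^2\le2\eta^2T$.

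**Step 1: the best arm is often not the leader at time $n$.** We use the standard change of measure (Auer et al., 2002). Let $I$ maximize $S_i(n)$, with ties broken by index. Under the instance with all means equal to $1/2$, some arm $a$ has $\mathbb P(I=a)\le1/2$.

On $\mathcal F_n$, the KL divergence from that instance to $\mu^{(a)}$ is at most $4n\Delta^2\le8\eta^2$, because only the reward law of $a$ differs. From now on, work under $\mu^{(a)}$. By Pinsker's inequality, the event $V=\{I\ne a\}$ has probability at least $1/2-2\eta\ge1/3$.

Let $\bar Q=\mathbb E[B_T]/b$, and define
$$\mathcal H=\mathcal E(k,k^{1/4})\cap\{T-T_a(T)\le M\}\cap\{B_T\le b\bar Q/\eta\}.$$
By Lemma 5, (2) and Markov's inequality, $\mathbb P(\mathcal H)\ge1-3\eta$. On $\mathcal H$, Lemma 5(a) gives $S_I(n)\ge k$ and $S_a(T)\ge T/4\ge2n$.

**Step 2: later noise often favors the leader.** Let
$$W=1_V\big(Z_a(n,T)-Z_I(n,T)\big).$$
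Since $I$ is $\mathcal F_n$-measurable, $W$ is a sum of martingale differences. Thus $\mathbb EW=0$, and Lemma 5 gives $\mathbb EW^4\le C\sigma^4$.

The differences are the centered versions of $\zeta_s=1_V(\beta_a(s)Y_a(s)-\beta_I(s)Y_I(s))$. This variable vanishes when $X_s=0$, which has conditional probability at least $1/4$. By Cauchy–Schwarz, its conditional variance is at least $\frac14\mathbb E[\zeta_s^2\mid\mathcal F_{s-1}]$.

On $V\cap\mathcal H$, the count $G_a$ climbs from $n$ to $2n$ during $(n,T]$. Each of these $n$ successes has $\zeta_s\ge cn^{-\alpha}$. Since $\mathbb P(V\cap\mathcal H)\ge1/4$ for small $\eta$, we get $\mathbb EW^2\ge c\sigma^2$. Hölder's inequality now gives
$$\mathbb E[W^-]=\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\ge c\sigma.$$
By the Paley–Zygmund inequality, $\mathbb P(W\le-c_*\sigma)\ge c_*$ for a constant $c_*>0$ that does not depend on $\eta$.

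**Step 3: payments must make up the difference.** Take $3\eta<c_*$. Then some outcome in $\mathcal H$ has $W\le-c_*\sigma$, and it necessarily lies in $V$. On this outcome, Lemma 5(b) with reference arm $I$ gives
$$H_a(n,T)-H_I(n,T)\le-c_*\sigma+Ck^{-\alpha}\big(\bar Q/\eta+k^{1/4}\big).$$
The left side equals
$$\left[\frac{\Phi_k(S_a(n))}{\mu_a}-2\Phi(S_I(n))\right]+\left[2\Phi(S_I(T))-\frac{\Phi(S_a(T))}{\mu_a}\right].$$
Since $\max(S_a(n),k)\le S_I(n)$, the first bracket is at least $-C\Delta k^{1-\alpha}\ge-C\eta\sigma$. Since $k\le S_I(T)\le M$, the second is at least $2\Phi(M)-2\Phi(T/4)\ge\Phi(M)$.

Fix $\eta$ small, and then $c_0$ small, so that $C\eta\sigma+Ck^{1/4-\alpha}\le c_*\sigma/2$. We obtain $Ck^{-\alpha}\bar Q/\eta\ge c_*\sigma/2+\Phi(M)$. Therefore
$$\bar Q\ge c\big(\sqrt k+k^\alpha M^{1-\alpha}\big)\ge c\big(\Delta^{-1}+\Delta^{-\alpha-1}R^{1-\alpha}\big).\qquad∎$$

## E PROOF OF THEOREM 4

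The parameters satisfy
$$Q\le N\le T,\qquad\sqrt N\le Q,\qquad\rho^{-1/(\alpha-1)}\le\frac TN,\qquad\frac T{\sqrt N}=\max\Big\{\frac TQ,\ \sqrt T\Big(\frac TQ\Big)^{\frac1{2\alpha}}\Big\}.$$

**Upper bound.** We may assume that $Q$ exceeds a large constant, since the regret is at most $T$. By (2), it suffices to show $\Delta_i\mathbb E[T_i(T)]\le CT/\sqrt N$ for each $i\ne a^*$. Put $y=N\Delta_i^2$. The claim is trivial if $y$ is below a large constant $y_0$, so assume $y\ge y_0$.

Here $d\le C$, so $\varepsilon(t)\le C\delta(t)$ for $t\ge1$, and $n_0\le C\ln(eQ)$. Let $m=A\Delta_i^{-2}\ln y$, where $A$ is a large constant. Then $\delta(m)\le\sqrt{2/A}\,\Delta_i$, which also gives $m\ge C_3n_0$.

First consider the run without a budget, on $\mathcal G(C_2^2m)$. The first stage that starts at or after $m$ starts by $C_2m$. It is regular and meets the conditions of Lemma 1(iii).

Every stage has $\omega_j\le\rho t_j$. Stage starts at least double, and $\lambda(2^{-l}s)\le(1+l)\lambda(s)$. Summing Lemma 1(ii), the number of payments through the end of this stage is therefore at most
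$$C\big(n_0+\rho m+m\delta(m)\big)\le C\ln(eQ)+CQ\big(h+\sqrt{h\ln(e/h)}\big),\qquad h=\frac mN=\frac{A\ln y}y.$$
This is less than $Q$ when $y_0$ and $Q$ are large.

Couple the runs with and without a budget so that they agree until the budget is spent. Intersect the events $\mathcal G(C_2^2m)$ of the two runs. These events are defined for any policy, so the intersection fails with probability at most $Cm/N$.

On the intersection, the runs agree through the stage just considered, and the budgeted run never pays $i$ afterwards. The proof of Lemma 1(iii) therefore applies to it and gives $T_i(T)\le Cm\rho^{-1/(\alpha-1)}\le CmT/N$. The failure event contributes the same order. Hence
$$\Delta_i\mathbb E[T_i(T)]\le C\,\frac{\Delta_imT}N\le C\,\frac T{\sqrt N}\cdot\frac{\ln y}{\sqrt y}\le\frac{CT}{\sqrt N}.$$

**Lower bound.** Let a policy meet the budget in expectation and have worst-case regret $R$.

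First, $R\ge c\sqrt T$. Indeed, when all means equal $1/2$, some arm $a$ has $\mathbb P(T_a(T)\le T/2)\ge1/2$. By Pinsker's inequality, this probability is at least $1/4$ under $\mu^{(a)}$ with gap $1/(8\sqrt T)$.

Now put $\Delta=\max\{T^{-1/2},R/(c_0T)\}$, so that $\Delta T\le CR$. If $\Delta>c_0$, then $R\ge cT\ge cT/\sqrt N$. Otherwise, apply Theorem 3 with regret bound $c_0\Delta T$. It gives
$$Q\ge c/\Delta\qquad\text{and}\qquad Q\ge c\Delta^{-2\alpha}T^{1-\alpha}.$$
Together these imply $\Delta\ge c/\sqrt N$. Thus $R\ge cT/\sqrt N$.

**Total cost.** For $Q=\lceil T^{(\alpha+1)/(2\alpha+1)}\rceil$, the bounds above give $R^*(T,Q)=\Theta(Q)$, and Algorithm 1 has total cost $O(Q)$. Any policy either spends more than $bQ$ in expectation on some instance or has worst-case regret at least $R^*(T,Q)$. By (2), its expected regret is nonnegative, so its worst-case total cost is $\Omega(Q)$. ∎
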